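# Lower Bounds on Query Times for Fully Dynamic k-Center Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *$k$-center problem with $z$ outliers*, all but $z$ points of a set must be covered by $k$ balls of minimum radius. Biabani, Hennes, Monemizadeh, and Schmidt gave a fully dynamic $(3+\varepsilon)$-approximation for doubling metrics in which $k$ and $z$ are part of the query. Its query time is independent of $z$, but its update time grows with $\log\Delta$, where $\Delta$ is the aspect ratio. We prove unconditionally that its bounds for polynomial aspect ratio cannot be achieved for exponential aspect ratio. This holds for $k=1$ on the real line and for every constant approximation ratio, provided that $z$ is part of the query and may not be exceeded. In the cell-probe model with $\Theta(\log n)$-bit cells, polylogarithmic update time forces query time $\Omega((\log n/\log\log n)^2)$, and update time $O(\log n)$ forces query time $\Omega(\log^2 n/\log\log\log n)$. Both bounds allow amortized updates and bounded error. The second exceeds what the known trade-off for dynamic set disjointness gives. We obtain it by sampling time windows in addition to memory cells.

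## 1 Introduction

Clustering algorithms often work on data that changes over time and contains noise. The $k$-center problem with $z$ outliers, or *$(k,z)$-center problem*, is a basic model for this situation. It asks for at most $k$ centers from a point set $P$ such that balls of the smallest possible radius $\mathrm{OPT}$ around them cover $|P|-z$ points.

In doubling metrics, Pellizzoni, Pietracaprina, and Pucci [19] maintain a $(3+\varepsilon)$-approximation with query time quadratic in $k+z$. Biabani, Hennes, Monemizadeh, and Schmidt [4] reduce the query time to $\varepsilon^{-O(\dim)}k\log n\log\log\Delta$, with update time $\varepsilon^{-O(\dim)}\log n\log\Delta$. They keep a heap of ball weights on each of $O(\log\Delta)$ levels, and one update can change all these heaps.

The dependence on $\Delta$ may look like an artifact, since Cole and Gottlieb [8] maintain a hierarchy for nearest neighbor search in $O(\log n)$ update time for every aspect ratio. In this paper, we show that the same cannot be done for the data structure of [4].

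**Our setting.** We use the cell-probe model. The memory consists of $w$-bit cells with $w$-bit addresses, and only reading and writing cells is charged. Logarithms are binary. For an integer $n$ and a ratio $\alpha\ge1$, let $g:=\lceil\alpha\rceil+2$ and
$$M_{n,\alpha}:=\{\,i\cdot g^{n+1}+\xi \mid 1\le i\le n,\ \xi\in\{0,1,g,g^2,\dots,g^n\}\,\}\subset\mathbb R .$$
This space has $\log\Delta=\Theta(n\log g)$. The data structure knows it in advance and computes distances for free. Points have $O(\log n)$-bit names, and a distance can be stored as a pair of names. Thus the large coordinates are no obstacle, and the model covers the algorithms of [4, 19].

An *$\alpha$-approximate data structure* maintains an initially empty set $P\subseteq M_{n,\alpha}$ of at most $n$ points under insertions and deletions. Given $z$, it returns a center in $P$ that is $\alpha$-approximate for the $(1,z)$-center problem with probability at least $2/3$. It has update time $t_u\ge1$ if every fixed sequence of $u$ updates, starting from the empty set, takes at most $ut_u$ probes in expectation. It has query time $t_q\ge1$ if every query after such a sequence takes at most $t_q$ probes in expectation.

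Table 1: Bounds for $k=1$ on the line, with $z$ given at query time and a constant approximation ratio. The lower bounds are for $\log\Delta=\Theta(n)$ and $w=\Theta(\log n)$.

| Ref. | Update time | Query time | Approx |
|---|---|---|---|
| [19] | $O(\log\Delta)$ | $O((1+z)^2\log\Delta)$ | $3+\varepsilon$ |
| [4] | $O(\log n\log\Delta)$ | $O(\log n\log\log\Delta)$ | $3+\varepsilon$ |
| Thm 1.1 | if $\log^{O(1)}n$ | $\Omega((\log n/\log\log n)^2)$ | any |
| Thm 1.1 | if $O(\log n)$ | $\Omega(\log^2n/\log\log\log n)$ | any |

**Our result compared to related work.** Our main result is a trade-off between update time and query time.

**Theorem 1.1** (Main theorem). *Let $\alpha\ge1$ and $w\ge\log n$. Every $\alpha$-approximate data structure on $M_{n,\alpha}$, with $z$ given at query time, satisfies*
$$t_q=\Omega\left(\frac{\log^2 n}{\log(2+y)\cdot\log\big(2+y\log(wt_u)\big)}\right),\qquad\text{where } y:=\frac{wt_u}{\log^2 n}.\tag{1}$$
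*The hidden constant is absolute. The same bound holds if a query only returns a number between $\mathrm{OPT}$ and $\alpha\cdot\mathrm{OPT}$.*

For $\Delta=n^{O(1)}$ and constant $k$, $\varepsilon$, and $\dim$, the algorithm of [4] has update time $O(\log^2n)$ and query time $O(\log n\log\log n)$. By Theorem 1.1, this query time on $M_{n,\alpha}$ requires update time $2^{\Omega(\sqrt{\log n/\log\log n})}$ when $w=\Theta(\log n)$. The theorem also applies to smaller aspect ratios: a data structure for $n_0$ points and aspect ratio $\Delta$ can be run on $M_{n,\alpha}$ with $n=\Theta(\min\{n_0,\log_g\Delta\})$.

For faster queries and near-linear space, almost the whole factor $\log\Delta$ is necessary. This follows from our reduction and a theorem of Clifford, Grønlund, and Larsen [7].

**Theorem 1.2.** *Let $\alpha$ be constant and $w=\Theta(\log n)$. A deterministic $\alpha$-approximate data structure on $M_{n,\alpha}$ with $n\log^{O(1)}n$ cells and query time $o(\log n/\log\log n)$ has worst-case update time at least $(\log\Delta)^{1-o(1)}$.*

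Earlier time lower bounds for dynamic center problems, namely $\Omega(k)$ by Bateni *et al.* [2] and $\Omega(z)$ by Chan, Lattanzi, Sozio, and Wang [5], are for general metrics. The lower bound of De Berg, Biabani, and Monemizadeh [3] involves $\log\Delta$, but concerns the space of streaming coresets.

The closest work is on Pătraşcu's multiphase problem [16]. Ko proved $t_q=\Omega((\log n/\log(wt_u))^2)$ for its inner product version [11] and its disjointness version [12], and later gave an amortized bound [13]. See [20, 21] for further Boolean problems. For zero-error data structures with worst-case updates, the third row of Table 1 also follows from our reduction and [12]. For $t_u=O(\log n)$, however, that trade-off still gives only $(\log n/\log\log n)^2$. We improve this to $\log^2n/\log\log\log n$ for dynamic set disjointness itself (Theorem 3.1).

**Epochs and cell sampling.** Following Larsen [14], we combine the epochs of Fredman and Saks [10] with cell sampling [15]. To let epochs grow by only a constant factor when $y=O(1)$, we count the reads that cross epoch boundaries, as in [17, 18]. From Ko [11, 12] we take the idea of checking a simulated query against the updated cells, which reveal little about a typical query set. We implement this idea by a counting argument in the spirit of Babai, Frankl, and Simon [1].

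**Challenges with fast updates.** An epoch of $m$ updates can write $mt_u$ cells. A short message can contain only about a $1/t_u$ fraction of them, which costs a factor $\log t_u$ in the lower bound. Our new step is to sample short *time windows*. All writes of a window can be recomputed from its updates and the cells it reads from earlier windows. In a typical epoch, such reads are far fewer than the writes. Windows with unusually many probes need separate treatment, and a telescoping argument shows that sampling their cells is affordable.

## 2 Our construction

In the *intersection problem* for a fixed family $S_1,\dots,S_Q\subseteq[N]$, a set $X\subseteq[N]$ changes by insertions and deletions. A query $q$ asks whether $S_q\cap X=\emptyset$. We encode this problem by points, assuming $N\ge2$ and $N(Q+2)\le n$. The encoding resembles the reduction to range mode in [6], with distance scales in place of array positions.

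**Towers.** We say that the point $ig^{n+1}+\xi$ lies in *tower* $i$ and has *offset* $\xi$. For each $i\in[N]$, the set $P$ contains the points of tower $i$ with the following offsets:

1. the offset $0$;
2. the offset $1$, if and only if $i\in X$;
3. for every $q\in[Q]$, the offset $g^{2q-1}$ if $i\in S_q$, and the offset $g^{2q}$ otherwise.

Then $|P|\le n$, and an update of $X$ is a single update of $P$.

**Queries.** To ask about $S_q$, we set $z:=|P|-(q+2)$. A solution must then cover $q+2$ points.

**Lemma 2.1** (Centers reveal intersections). *Let $X\neq\emptyset$, and let $c\in P$ be an $\alpha$-approximate center for this $z$, lying in tower $i$. Then $S_q\cap X\ne\emptyset$ if and only if $i\in S_q$. Moreover, $\mathrm{OPT}\le g^{2q-1}$ if the sets intersect, and $\mathrm{OPT}>\alpha g^{2q-1}$ otherwise.*

*Proof.* Let $j\in\{2q-1,2q\}$. Call a tower *$j$-full* if it has $q+2$ points of offset at most $g^j$. The $2q$-full towers are those in $X$, and the $(2q-1)$-full towers are those in $S_q\cap X$. If a $j$-full tower exists, then $\mathrm{OPT}\le g^j$.

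Points in different towers have distance at least $(g-1)g^n>\alpha g^j$. A point of offset larger than $g^j$ has distance at least $(g-1)g^j>\alpha g^j$ from every other point. So if a ball of radius $\alpha g^j$ around a point of $P$ covers $q+2$ points, its center lies in a $j$-full tower.

If the sets intersect, taking $j=2q-1$ gives $\mathrm{OPT}\le g^{2q-1}$ and $i\in S_q\cap X$. Otherwise, $j=2q-1$ gives $\mathrm{OPT}>\alpha g^{2q-1}$, and $j=2q$ gives $i\in X$, hence $i\notin S_q$. $\square$

An *intersection structure with times $(t_u,t_q)$* is a cell-probe data structure for the intersection problem with error at most $1/100$ and expected query time at most $t_q$. It may depend arbitrarily on the family. Its initialization and any first $u$ updates together take at most $(n+u)t_u$ probes in expectation.

**Lemma 2.2** (Reduction). *A data structure as in Theorem 1.1 yields, for every family with $N\ge 2$ and $N(Q+2)\le n$, an intersection structure with times $(O(t_u),O(t_q))$ and cell size $2w$.*

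*Proof.* Initially, insert the at most $n$ points of types 1 and 3. Keep $|X|$ in one extra cell, which determines $z$ and handles $X=\emptyset$. By Lemma 2.1, an approximate center or radius decides the query. A majority vote over a constant number of independent copies reduces the error to $1/100$. $\square$

**More centers.** The construction extends to any fixed $k$. Add $k-1$ groups of at least $n$ points each, of diameter at most $1$, at distance more than $\alpha g^n$ from each other and from the towers. Keep the same $z<n$. No group can be discarded entirely, so exactly one center remains for the towers, and Lemma 2.1 applies to it.

## 3 Our lower bound

Let $b$ be the largest power of two with $b^{17}\le n$, and let $\lambda:=\log b=\Theta(\log n)$. Constant factors in $w$ and $t_u$ change (1) only by a constant factor. So Theorem 1.1 follows from Lemma 2.2 and the next theorem.

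**Theorem 3.1.** *Let $w\ge\log n$ and $t_u,t_q\ge1$. If every family of $b^{12}$ subsets of a universe of size $b^4$ has an intersection structure with times $(t_u,t_q)$ and cell size $w$, then (1) holds.*

**Overview.** We choose an epoch from which queries read little, and describe a sample of it by a short message. With noticeable probability, this message suffices to reproduce a query that answers "disjoint". We then draw many versions of the epoch that have the same message. The query behaves identically on many of them, yet its set intersects a substantial fraction of those versions. This forces too many errors.

**Parameters.** We assume that $n$ is large. We may also assume $wt_u\le b^{1/10}$, since otherwise the right-hand side of (1) is constant. Let $\gamma$ be a sufficiently large absolute constant. Until the last step of the proof, hidden constants do not depend on $\gamma$. Define
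$$\beta:=\lceil\gamma(1+y)\rceil^2,\qquad h:=\lfloor\lambda/\log\beta\rfloor,\qquad \rho:=\frac1{10h},\qquad \kappa:=50t_u .$$
Let $J=\beta^\nu$ be the smallest power of $\beta$ with $J\ge\gamma wt_u$, and put
$$p:=\frac1{\gamma(1+y\log J)},\qquad a:=\frac{50t_q}{h},\qquad \pi:=p^a,\qquad t:=10t_q .$$
Then $\beta\le J\le b$, $\ 1\le\nu\le h$, and $h\ge\lambda/(2\log\beta)$. We suppose, for a contradiction, that
$$\pi\ge1/b.\tag{2}$$
This implies $a\le\lambda$ and $t_q\le\lambda^2$.

**Updates.** Divide the universe into $B:=b^3$ *blocks* of $b$ elements, indexed modulo $B$. There are $2n$ rounds. Round $\tau$ deletes the element of $X$ in block $\tau$, if there is one, and inserts a uniformly random element of that block. For an interval $I\subseteq\mathbb Z$, let $W(I)$ count the probes in the rounds of $I$, where rounds outside $[1,2n]$ contribute nothing. Then
$$\mathbb E\,W(\mathbb Z)\le5nt_u.\tag{3}$$

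**Epochs and windows.** Choose $T$ uniformly from $\{n+1,\dots,2n\}$. The *age* of round $\tau\le T$ is $T-\tau$. Let $s_e:=\beta^{h+1+e}$ and $m_e:=s_e-s_{e-1}$. For $e\in[h]$, *epoch* $e$ consists of the $m_e$ rounds with age in $[s_{e-1},s_e)$. Note that $b\le m_e\le s_h\le B$. Split the epoch into $J$ consecutive *windows* of length $m_e/J=m_{e-\nu}$.

A window is *heavy* if it makes more than $2\kappa m_e/J$ probes, and *light* otherwise. The epoch is *calm* if it makes at most $\kappa m_e$ probes. By (3), it makes at most $5t_um_e$ probes in expectation, so it is calm with probability at least $9/10$.

**The family and the query.** Let $R:=b^9$. The random family $\mathcal S$ has a set $S_{\tau,\ell}$ for every $\tau\in\mathbb Z_B$ and $\ell\in[R]$. For every $e\in[h]$ and $u\in[s_{e-1},s_e)$, this set contains each element of block $\tau-u$ with probability $\rho/m_e$. It has no other elements, and all choices are independent.

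We run the structure for $\mathcal S$ up to round $T$ and query the set $S:=S_{T\bmod B,\ell}$ for a uniformly random $\ell$. The remaining rounds serve only for accounting. By a union bound, $\Pr[S\cap X\ne\emptyset]\le h\rho=1/10$.

**Analysis.** We count four kinds of probes for epoch $e$.

- An *import* is a read, made in a window, of a cell last written in an earlier window of the epoch. Let $\mathrm{im}_e$ be their number.
- An *export* is a read, made after the epoch and by the end of round $T$, of a cell last written in the epoch. Let $\mathrm{ex}_e$ be their number.
- Let $\mathrm{hv}_e$ be the number of probes in heavy windows if the epoch is calm, and $0$ otherwise.
- Let $\mathrm{qu}_e$ be the number of cells probed by the query that were last written in the epoch.

**Lemma 3.2** (A cheap epoch). *There is an $e\in[h]$ with*
$$\mathbb E[\mathrm{im}_e+\mathrm{hv}_e]=O\Big(\frac{\nu t_um_e}{h}\Big),\qquad \mathbb E\,\mathrm{ex}_e=O\Big(\frac{t_um_e}{\beta h}\Big),\qquad \mathbb E\,\mathrm{qu}_e\le\frac{5t_q}h .$$

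*Proof.* Fix the execution of all $2n$ rounds, and consider a read that occurs $d\ge1$ rounds after the last write to its cell.

It can be an export of epoch $e$ only if $d<s_e$, and then for at most $\min\{s_{e-1},d\}$ values of $T$. We have $\sum_{e:s_e>d}\min\{1,d/s_{e-1}\}\le3$.

It can be an import of epoch $e$ only if $d<m_e$. The read must then lie in the epoch, with a window boundary separating it from the write. This holds for at most $\min\{m_e,Jd\}$ values of $T$, and $\sum_{e:m_e>d}\min\{1,Jd/m_e\}\le\nu+2$. Together with (3), these counts give
$$\sum_e\frac{\mathbb E\,\mathrm{ex}_e}{s_{e-1}}\le15t_u,\qquad\sum_e\frac{\mathbb E\,\mathrm{im}_e}{m_e}\le5(\nu+2)t_u .$$

For the heavy windows, define
$$\Psi(s):=\frac1{sn}\sum_{|I|=s}\mathbb E\min\{W(I),\kappa s\},$$
where $I$ ranges over the intervals of $s$ integers. By (3), $0\le\Psi(s)\le5t_u$. If $I$ has length $m_e$ and is split into equal intervals $I_1,\dots,I_J$, then
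$$\delta(I):=\min\{W(I),\kappa m_e\}-\sum_{i=1}^J\min\{W(I_i),\kappa m_e/J\}\ \ge\ 0 .$$
If $I$ is a calm epoch, then $\delta(I)=\sum_i\max\{0,W(I_i)-\kappa m_e/J\}\ge\mathrm{hv}_e/2$. Different values of $T$ give different intervals, so
$$\mathbb E\,\mathrm{hv}_e\le\frac2n\sum_{|I|=m_e}\mathbb E\,\delta(I)=2m_e\big(\Psi(m_e)-\Psi(m_{e-\nu})\big).$$
Telescoping yields $\sum_e\mathbb E\,\mathrm{hv}_e/m_e\le10\nu t_u$. Finally, $\sum_e\mathbb E\,\mathrm{qu}_e\le t_q$.

In each of these four sums, at most $h/5$ terms exceed $5/h$ times the bound on the sum. Choose an index $e$ for which none does, and use $s_{e-1}\le2m_e/\beta$. $\square$

Fix this $e$ and write $m:=m_e$. Let $Y\subseteq X$ be the set of elements inserted in the epoch. Let $G$ consist of $\mathcal S$, $T$, the coins of the structure, and the elements inserted in all other rounds up to $T$. Given $G$, the set $Y$ is uniform over $b^m$ possibilities. Also, $G$ determines the memory before the epoch. Since $s_h\le B$, it determines all deletions up to round $T$ as well.

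**Pieces and the message.** We divide the cells last written in the epoch, as of the end of round $T$, among *pieces*.

- Every light window is a piece and *owns* the cells last written in it. Its *record* consists of its index, its inserted elements, and the addresses and contents of its imports.
- Every cell last written in a heavy window is a piece and owns itself. Its record is its address and final content.

Every record has $O(wt_um/J)$ bits. In a calm epoch, all records together have $O(m\lambda+w\cdot\mathrm{im}_e+w\cdot\mathrm{hv}_e)$ bits.

Sample each piece independently with probability $p$. The *message* $U$ lists, in a prefix-free code, the addresses and contents of all exports and the records of the sampled pieces. Let $Z$ be the set of addresses owned by unsampled pieces. The index $\ell$ is independent of $(G,U,Y,Z)$.

**Lemma 3.3** (Replay). *From $(G,U)$ one can compute a memory state, and an assignment of some cells to sampled pieces, that agree outside $Z$ with the true memory after round $T$ and the true ownership.*

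*Proof.* The updates of a sampled window are known, so we can replay it by itself. A cell that it reads was last written in the same window, or is listed as an import, or still has its content from before the epoch. The rounds after the epoch can be replayed in the same way from the exports.

Starting with the memory before the epoch, apply all replayed writes in chronological order, and then write the sampled single cells. Assign each cell to the piece, if any, responsible for its last write in this process. Every write we apply is a true write. For a cell outside $Z$, its last write since the start of the epoch, if there is one, is included and applied last. $\square$

Call $U$ *short* if it has at most $m\lambda/100$ bits. Call it *typical* if it is short and its conditional probability given $G$ is at least $b^{-m/50}$. There are at most $b^{m/100}$ short messages, so
$$\Pr[U\text{ is short but not typical}]\le b^{-m/100}.\tag{4}$$
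If $U$ is typical, Bayes' rule gives, for every $Y_0$,
$$\Pr[Y=Y_0\mid G,U]\le b^{m/50}\cdot b^{-m}.\tag{5}$$

Run the query on the memory from Lemma 3.3 for at most $t$ probes. Let $\Pi$ be the set of probed addresses, and let $j$ be the number of pieces to which they are assigned. Set $\omega:=p^{a-j}$ if $U$ is typical, $j\le a$, and the run ends with the answer "disjoint". Otherwise, set $\omega:=0$. Both $\Pi$ and $\omega\in[0,1]$ are functions of $(G,U,\ell)$. Finally, define
$$\varphi:=\omega\cdot\mathbf 1[\Pi\cap Z=\emptyset].$$

**Lemma 3.4** (Reproduced queries). *We have $\mathbb E\varphi\ge\pi/2$ and $\mathbb E\big[\varphi\cdot\mathbf 1[S\cap Y\neq\emptyset]\big]\le\pi\rho/100$.*

*Proof.* The true and the simulated query coincide until one of them probes $Z$. Let $j^*\le\mathrm{qu}_e$ be the number of pieces owning a cell probed by the true query. Let $\mathcal E$ be the event that the true query answers "disjoint" within $t$ probes and that $j^*\le a$. Then $\varphi=p^{a-j^*}$ if $\mathcal E$ holds, these $j^*$ pieces are sampled, and $U$ is typical. Otherwise, $\varphi=0$.

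Given everything but the sample, the $j^*$ pieces are all sampled with probability $p^{j^*}$. So the second expectation is at most $\pi\Pr[\mathcal E\text{ and }S\cap Y\ne\emptyset]$. The intersection is nonempty with probability at most $\rho$, and in that case $\mathcal E$ implies an error. This proves the second claim.

For the first claim, let $\mathcal E'$ be the event that $\mathcal E$ holds and the epoch is calm. Four bad events have probability at most $1/10$ each: $S$ meets $X$, the query makes more than $t$ probes, $\mathrm{qu}_e>a$, or the epoch is not calm. Allowing for an error, we get $\Pr[\mathcal E']\ge0.59$.

Conditioning on the $j^*$ pieces being sampled leaves the other pieces independent. Let $U^*$ be the message under this conditioning. Counting exports, forced pieces, and other sampled pieces, Lemma 3.2 gives
$$\mathbb E\big[|U^*|\cdot\mathbf 1[\mathcal E']\big]=O\Big(1+\frac{wt_um}{\beta h}+\frac{a\,wt_um}{J}+p\Big(m\lambda+\frac{\nu wt_um}h\Big)\Big).$$
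Using $wt_u=\Theta(y\lambda^2)$, $\ h\ge\lambda/(2\log\beta)$, $\ a\le\lambda$, and $J\ge\gamma wt_u$, this is
$$O\Big(1+m\lambda\Big(\frac{y\log\beta}{\beta}+\frac1\gamma+p(1+y\log J)\Big)\Big)=O(m\lambda/\gamma).$$
By Markov's inequality, $\Pr[\mathcal E'\text{ and }U^*\text{ is short}]\ge0.59-O(1/\gamma)$. Since $p^{a-j^*}\le1$ on $\mathcal E$, inequalities (4) and (2) give
$$\mathbb E\varphi\ge\pi\big(0.59-O(1/\gamma)\big)-b^{-m/100}\ge\pi/2.\qquad\square$$

**Versions of the epoch.** Let $r:=b^3$. Given $(G,U)$, draw independent *versions* $(Y_1,Z_1),\dots,(Y_r,Z_r)$ from the conditional distribution of $(Y,Z)$. Let $V$ consist of these versions and $T\bmod B$.

We call $V$ *spread* if, for every set $F$ of at most $m\sqrt b$ elements from the blocks of the epoch, fewer than $b$ indices $i$ satisfy $|Y_i\cap F|\ge m/2$. The next two lemmas are proved in Appendix A.

**Lemma 3.5** (Versions are spread). *Given any $(G,U)$ with $U$ typical, $V$ is spread with probability at least $1-2^{-mb}$.*

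**Lemma 3.6** (Spread versions are hit). *Fix a spread value of $V$ and a set $A\subseteq[r]$ with $|A|\ge2b$. Let $S'$ contain every element of the blocks of the epoch independently with probability $\rho/m$. Then $S'$ intersects $Y_i$ for at least $\rho|A|/10$ indices $i\in A$, except with probability at most $\exp(-\rho\sqrt b/40)$.*

We cannot apply Lemma 3.6 directly to $S$, because both the versions and the probed addresses depend on $\mathcal S$. The next lemma handles both dependencies.

Let $v$ be a possible value of $V$, with residue $\tau$. For a set $\Pi'$ of addresses, let $A(\Pi'):=\{i\mid\Pi'\cap Z_i=\emptyset\}$. Call $\ell'\in[R]$ *exceptional* for $(\mathcal S,v)$ if $v$ is spread and some set $\Pi'$ of at most $t$ addresses satisfies both of the following:

1. $|A(\Pi')|\ge2b$;
2. $S_{\tau,\ell'}$ intersects $Y_i$ for fewer than $\rho|A(\Pi')|/10$ indices $i\in A(\Pi')$.

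**Lemma 3.7** (Few exceptions). *The index $\ell$ is exceptional for $(\mathcal S,V)$ with probability $O(b^{-2})$.*

*Proof.* First fix $v$, and draw $\mathcal S$ from its unconditional distribution. There are at most $2^{2wt}$ sets $\Pi'$. By Lemma 3.6, each index is exceptional with probability at most
$$2^{2wt}\exp(-\rho\sqrt b/40)\le1/R,$$
because $w\le b^{1/10}$, $t\le10\lambda^2$, and $\rho\ge1/(10\lambda)$. These events are independent for different indices. So their number $D(\mathcal S,v)$ satisfies $\mathbb E\,2^{D(\mathcal S,v)}\le(1+1/R)^R<4$.

Encode $V$ in a prefix-free code by listing its residue, elements, and addresses, and let $|V|$ be the length. Each $Z_i$ is distributed as $Z$, and $\mathbb E|Z|\le5t_um$. Hence $\mathbb E|V|=O(rmwt_u)\le b^7$. By Kraft's inequality,
$$\mathbb E\,2^{D(\mathcal S,V)-|V|}\le\sum_v2^{-|v|}\,\mathbb E\,2^{D(\mathcal S,v)}<4 .$$
Jensen's inequality now gives $\mathbb E\,D(\mathcal S,V)\le b^7+2$. The claim follows, as $\ell$ is uniform in $[b^9]$ and independent of $(\mathcal S,V)$. $\square$

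**Proof of Theorem 3.1.** Let $A:=A(\Pi)$, and let $K$ be the number of $i\in A$ with $S\cap Y_i\ne\emptyset$. Each version has the same joint distribution with $(G,U,\ell)$ as $(Y,Z)$. Therefore,
$$\mathbb E\varphi=\mathbb E[\omega|A|/r],\qquad \mathbb E\big[\varphi\cdot\mathbf 1[S\cap Y\ne\emptyset]\big]=\mathbb E[\omega K/r].$$
If $\omega>0$, then $U$ is typical. In that case, $K\ge\rho|A|/10$ unless $|A|<2b$, or $V$ is not spread, or $\ell$ is exceptional. Since $\omega|A|/r\le1$, Lemmas 3.4, 3.5, and 3.7 give
$$\frac{\pi\rho}{100}\ \ge\ \mathbb E[\omega K/r]\ \ge\ \frac\rho{10}\Big(\frac\pi2-\frac{2b}r-2^{-mb}-O(b^{-2})\Big)\ \ge\ \frac{\pi\rho}{30},$$
where the last step uses (2). This is a contradiction.

Hence $p^a<1/b$, that is,
$$t_q>\frac{h\lambda}{50\log(1/p)}\ge\frac{\lambda^2}{100\log\beta\,\log(1/p)} .$$
As $\gamma$ is a constant, we have $\log\beta=O(\log(2+y))$ and $\log J=O(\log(wt_u))$. Thus $\log(1/p)=O(\log(2+y\log(wt_u)))$, which proves (1). $\square$

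## 4 Conclusion

We showed that when $z$ is part of the query, a large aspect ratio makes fully dynamic $(k,z)$-center clustering harder, even for one center on the line and any constant approximation ratio. We know no upper bound that matches Theorem 1.1. The true cost may be polynomial: by Lemma 2.1, a polynomial lower bound for the multiphase problem, as conjectured in [16], would carry over. Our proof relies on choosing $z$ at query time, and a superlogarithmic lower bound for fixed $k$ and $z$ remains open.

## References

[1] L. Babai, P. Frankl, J. Simon. Complexity classes in communication complexity theory. FOCS 1986.

[2] M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni, A. Wiese. Optimal fully dynamic $k$-center clustering for adaptive and oblivious adversaries. SODA 2023.

[3] M. de Berg, L. Biabani, M. Monemizadeh. $k$-center clustering with outliers in the MPC and streaming model. arXiv:2302.12811.

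[4] L. Biabani, A. Hennes, M. Monemizadeh, M. Schmidt. Faster query times for fully dynamic $k$-center clustering with outliers. NeurIPS 2023.

[5] T-H. H. Chan, S. Lattanzi, M. Sozio, B. Wang. Fully dynamic $k$-center clustering with outliers. COCOON 2022.

[6] T. M. Chan, S. Durocher, K. G. Larsen, J. Morrison, B. T. Wilkinson. Linear-space data structures for range mode query in arrays. Theory of Computing Systems, 2014.

[7] R. Clifford, A. Grønlund, K. G. Larsen. New unconditional hardness results for dynamic and online problems. FOCS 2015.

[8] R. Cole, L.-A. Gottlieb. Searching dynamic point sets in spaces with bounded doubling dimension. STOC 2006.

[9] H. Finner. A generalization of Hölder's inequality and some probability inequalities. Annals of Probability, 1992.

[10] M. Fredman, M. Saks. The cell probe complexity of dynamic data structures. STOC 1989.

[11] Y. K. Ko. An $\Omega((\log n/\log\log n)^2)$ cell-probe lower bound for dynamic Boolean data structures. FOCS 2026. arXiv:2603.25914.

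[12] Y. K. Ko. Unconditional Boolean dynamic lower bounds from disjointness. arXiv:2610.10904.

[13] Y. K. Ko. Amortized cell-probe lower bounds for dynamic Boolean problems. arXiv:2611.11508.

[14] K. G. Larsen. The cell probe complexity of dynamic range counting. STOC 2012.

[15] R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS 2010.

[16] M. Pătraşcu. Towards polynomial lower bounds for dynamic problems. STOC 2010.

[17] M. Pătraşcu, E. Demaine. Logarithmic lower bounds in the cell-probe model. SIAM Journal on Computing, 2006.

[18] M. Pătraşcu, C. Tarniţă. On dynamic bit-probe complexity. Theoretical Computer Science, 2007.

[19] P. Pellizzoni, A. Pietracaprina, G. Pucci. Fully dynamic clustering and diversity maximization in doubling metrics. arXiv:2302.07771.

[20] A tight superlogarithmic cell-probe bound for a dynamic Boolean problem. arXiv:2612.38361.

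[21] A tight cell-probe lower bound for dynamic 2D range parity. arXiv:2612.39761.

## A Omitted Proofs

**Proof of Lemma 3.5.** Fix $F$ with $|F|\le m\sqrt b$, and first let $Y$ be uniform. Consider any $\lceil m/2\rceil$ blocks. By the AM–GM inequality, the elements of $Y$ in all these blocks lie in $F$ with probability at most $(2/\sqrt b)^{m/2}$. Hence
$$\Pr[|Y\cap F|\ge m/2]\le2^m(2/\sqrt b)^{m/2}.$$
By (5), the corresponding probability for a version is at most $b^{m/50}$ times this bound, and so at most $b^{-m/5}$ for large $b$.

The versions are conditionally independent. There are at most $2^{mb}$ sets $F$ and at most $r^b$ choices of $b$ indices. Since $m\ge b$, the probability that $V$ is not spread is at most $2^{mb}r^bb^{-mb/5}\le2^{-mb}$. $\square$

**Proof of Lemma 3.6.** We use Finner's inequality [9]: if $f_1,f_2,\dots$ are finitely many nonnegative functions of independent random variables, and each variable is an argument of at most $d\ge1$ of them, then
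$$\mathbb E\prod_if_i^{1/d}\le\prod_i(\mathbb Ef_i)^{1/d}.$$

Let $d:=|A|/\sqrt b$, and let $F$ contain the elements that lie in $Y_i$ for more than $d$ indices $i\in A$. Then $|F|\le m\sqrt b$. Since $V$ is spread, at least $|A|-b\ge|A|/2$ indices $i\in A$ satisfy $|Y_i\setminus F|\ge m/2$.

For these indices, let $H_i$ indicate that $S'$ meets $Y_i\setminus F$, and let $H:=\sum_iH_i$. As $\rho\le1/10$, we have $\mathbb EH_i\ge1-\exp(-\rho/2)\ge0.4\rho$. Hence $\mathbb EH\ge\rho|A|/5$.

Every element affects at most $d$ of the $H_i$, and $\mathbb E\exp(-H_i)\le\exp(-0.63\,\mathbb EH_i)$. Finner's inequality therefore gives $\mathbb E\exp(-H/d)\le\exp(-0.126\rho\sqrt b)$. By Markov's inequality,
$$\Pr[H<\rho|A|/10]\le\exp\big((0.1-0.126)\rho\sqrt b\big)\le\exp(-\rho\sqrt b/40).\qquad\square$$

**Proof of Theorem 1.2.** In the multiphase problem, $Q$ subsets of $[N]$ are preprocessed, then a set $X$ arrives, and then one intersection query is asked. Theorem 1 of [7] states the following for $w^4\le N\le Q$ and $w=\Omega(\log Q)$. A deterministic solution with $QN^{O(1)}$ cells and query time $o(\log Q/\log N)$ needs $Q^{1-o(1)}/w$ probes to process $X$.

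Take $N:=w^4$ and $Q:=\lfloor n/N\rfloor-2$, and apply the construction of Section 2 with one extra cell for $|X|$. The space is $n\log^{O(1)}n=QN^{O(1)}$, and the query time is $o(\log Q/\log N)$. Processing $X$ takes at most $N$ point insertions. So some insertion makes $Q^{1-o(1)}/(wN)=n^{1-o(1)}$ probes. Since $\log\Delta=\Theta(n)$, the theorem follows. $\square$
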